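# Beyond Blum–Gladyshev Noise: Nonconvex Stochastic Optimization without a Variance Growth Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates in nonconvex stochastic optimization rest on a rule for how fast the gradient variance may grow away from the initialization. The Blum–Gladyshev ($\mathsf{BG}$-0) model, for example, allows quadratic growth. We ask what remains when the variance is only known to be bounded on bounded sets. The answer depends on the set of global minimizers. If this set is nonempty and bounded, the bounded variance rate $T^{-1/4}$ survives up to logarithms. If it may be empty, no algorithm converges on every instance, even for convex objectives in the plane. If it is only known to be nonempty, convergence is possible, and the optimal rate exponent in dimension $d$ is exactly $\min\{1/2,\,2/(d+1)\}$. Convergence alone forces this curse of dimensionality: an algorithm that converges on all such instances cannot beat the exponent even on those with bounded variance. We also show that there is no weakest viable growth condition, and we treat oracles that are merely unbiased.

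## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathbb E_\xi[f(x;\xi)], \tag{1}$$

for a smooth objective that is bounded below. An algorithm starts at $x^0$, makes $T$ oracle calls, and returns a point $\widehat x_T$ whose gradient should be small.

With uniformly bounded variance, SGD and normalized momentum reach a gradient norm of order $T^{-1/4}$, which is optimal in high dimension [7, 8, 9]. The $\mathsf{BG}$-0 model [4, 5] relaxes the variance bound to $B^2\|x-x^0\|^2+G^2$. The optimal rate then becomes $T^{-1/6}$ [2], and Upadhyay, Fazla and Hashemi [1] attain it with single-sample normalized momentum ($\mathsf{NSGDM}$). Neither rate depends on $d$.

Following [3], the paper [1] calls $\mathsf{BG}$-0 the weakest known viable variance assumption. We ask whether a weakest assumption exists, and what is lost if no growth rule is imposed at all. We require only that the variance be bounded on bounded sets. This holds for every finite sum of $C^1$ losses. It also holds for phase retrieval with fresh Gaussian measurements, where the variance grows like $\|x\|^6$.

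**Why Normalization Is Not Enough.** A normalized method with stepsize $\gamma$ stays within distance $\gamma T$ of $x^0$. It can therefore be tuned to any growth rule fixed in advance. Without such a rule, sampling cannot certify that the noise at a distant point is small, because an event too rare to have been observed may carry the whole gradient. An algorithm that keeps returning ever more distant points can be misled infinitely often.

**Where the Dimension Enters.** This suggests that a safe algorithm must return points from a bounded region. To see the cost, take

$$f(t,y)=\frac{V(y)}{1+e^{t}},\qquad t\in\mathbb R,\quad y\in\mathbb R^{d-1},\quad \min V=0 .$$

Sending $t\to\infty$ makes the gradient small with no effort. If $t$ must stay bounded, a small gradient forces $V(y)$ to be small, and the algorithm has to minimize $V$ *globally*. Dimension-free rates thus depend on the freedom to travel, and a growth condition is what makes travel safe.

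### 1.1 Contributions

Let $X^\star$ be the set of global minimizers, and put $\rho_d:=\min\{1/2,\,2/(d+1)\}$. We address four questions.

**Q1. Can the growth condition be dropped for all lower-bounded objectives?**

No. For $d\ge2$, a single algorithm can handle a family of growth conditions exactly when one condition dominates the whole family. Every viable family can therefore be enlarged, while the family of all growth conditions is not viable (Theorem 1).

**Q2. Can it be dropped when the minimum is attained?**

Yes. A parameter-free method converges almost surely at rate $T^{-\rho_d}$, up to logarithms. If $X^\star$ is also bounded, a normalized method achieves $T^{-1/4}$, up to logarithms (Theorem 2).

**Q3. Can such a method keep a dimension-free rate on benign instances?**

No. An algorithm that converges whenever $X^\star\ne\emptyset$ cannot beat the exponent $2/(d+1)$, even when the sample gradients are uniformly bounded (Theorem 3). The exponent $\rho_d$ is optimal in every dimension.

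**Q4. Is a finite variance needed at all?**

Not if $X^\star$ is nonempty and bounded and the smoothness constant is known. If $X^\star$ is only nonempty, unbiasedness alone does not suffice (Theorem 4).

**Table 1.** Guarantees for $\|\nabla f(\widehat x_T)\|$. Our rates are asymptotic on each instance and omit logarithms. The impossibility results assume $d\ge2$.

| Work | Variance | Set $X^\star$ | Guarantee |
|---|---|---|---|
| [7, 8] | bounded | arbitrary | $T^{-1/4}$ |
| [1, 2, 6] | $\mathsf{BG}$-0 | arbitrary | $T^{-1/6}$ |
| [11] | locally bounded | arbitrary | SGD becomes stationary or diverges |
| **This paper** | locally bounded | nonempty, bounded | $T^{-1/4}$ |
| **This paper** | locally bounded | nonempty | $T^{-\rho_d}$, optimal exponent |
| **This paper** | locally bounded | arbitrary | no algorithm always converges |
| **This paper** | no assumption | nonempty, bounded | convergence |
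| **This paper** | no assumption | nonempty | no algorithm always converges |

## 2 Related Work

**Prescribed variance growth.** Alacaoglu et al. [3] compare $\mathsf{BG}$-0 with other variance assumptions. Fazla et al. [2] determine its nonconvex complexity, which is also attained by $\mathsf{NSGDM}$ [1] and by ordinary SGD [6]. Other powers of the distance are studied in [10]. In all of these works the form of the growth is fixed.

**Locally bounded noise.** Patel et al. [11] analyze SGD under an essentially arbitrary noise bound and show that the iterates approach stationarity or diverge. Expanding truncations exclude divergence when a suitable Lyapunov function confines the dynamics [12, 13]. Our results describe what any algorithm can achieve when such confinement is absent. The cost of unknown scalar parameters in convex problems is studied in [14].

**Stationary points in fixed dimension.** Our trapping routine adapts gradient flow trapping [15, 16], which uses exact function values. We recover values from noisy gradients and accumulate quadratic penalties as in the Borwein–Preiss principle [17]. Recent sharp exponents for exact oracles appear in [18].

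**Rates on a fixed instance.** Hiding a mean in a rare event goes back to Bahadur and Savage [19]. Hidden wells and median-of-means estimates are classical [20]. Lower bounds that hold infinitely often on one instance, and trichotomies of asymptotic rates, are known in learning theory [21, 22]. We are not aware of earlier work showing that robustness to variance growth rules out dimension-free rates.

## 3 Preliminaries

**Notation.** Norms are Euclidean, $x^0=0$, and $f^{\inf}:=\inf f$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz, and *smooth* if this holds for some $L$. For a cube $C$, we write $3C$ for the concentric cube with three times the side length.

**Problem Formulation.** An *instance* is a random $C^1$ function $f(\cdot;\xi)$ whose mean $f$ is bounded below and satisfies $\mathbb E_\xi\nabla f(x;\xi)=\nabla f(x)$ for every $x$.

An *algorithm* consists of one randomized procedure for each budget $T$. An oracle call returns $f(x;\xi)$ and $\nabla f(x;\xi)$ at a chosen point, for a fresh or previously drawn sample. Our lower bounds allow all of this. Our upper bounds use only one gradient from each fresh sample.

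An algorithm is *consistent* on an instance if $\|\nabla f(\widehat x_T)\|\to0$ in probability. It *has exponent* $\rho>0$ on the instance if

$$\mathbb P\big(\|\nabla f(\widehat x_T)\|\le T^{-\rho}\big)\to1 .$$

By Markov's inequality, an $\mathcal O(T^{-\rho})$ bound in expectation gives every exponent below $\rho$. The instance stays fixed as $T\to\infty$, since our noise model supplies no uniform constants.

**Assumptions.** Write $\sigma^2(x):=\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2$.

**Assumption $\mathsf{LBV}$ (Locally bounded variance).** *The function $\sigma^2$ is bounded on every bounded set.*

A *profile* is a nondecreasing function $S:[0,\infty)\to[1,\infty)$. An instance *obeys* $S$ if, for some $B,G\ge0$,

$$\sigma^2(x)\le\big(B^2\|x\|^2+G^2\big)\,S(\|x\|)^2\qquad\text{for all }x .$$

The profile $S\equiv1$ gives $\mathsf{BG}$-0. An instance satisfies $\mathsf{LBV}$ exactly when it obeys some profile. We call a family $\mathcal S$ of profiles *viable* if one algorithm is consistent on every smooth instance that obeys a member of $\mathcal S$.

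## 4 Viable Growth Conditions

We first place no restriction on $X^\star$.

**Theorem 1 (No weakest viable condition).** *Let $d\ge2$.*

*(i) Suppose an algorithm is consistent on all smooth convex $\mathsf{BG}$-0 instances. Then there is a profile $S^\star$ with the following property. For every profile $S$ that is not $\mathcal O(S^\star)$, some $2$-smooth instance with convex nonnegative samples obeys $S$ and satisfies*

$$\mathbb P\big(\|\nabla f(\widehat x_{T_k})\|\ge k\big)\ge1-2^{2-k}$$

*along a sequence $T_1<T_2<\cdots$. In particular, no algorithm is consistent on all smooth convex $\mathsf{LBV}$ instances.*

*(ii) A nonempty family $\mathcal S$ is viable if and only if there is a profile $S^\star$ such that $S=\mathcal O(S^\star)$ for every $S\in\mathcal S$.*

**Discussion on Theorem 1.** The proof is in Appendix A.

- *Normalization covers every viable family.* The positive half of (ii) is achieved by $\mathsf{NSGDM}$ with a slowly growing travel radius.
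- *The obstruction is an unattained infimum.* The instances in (i) are built from a logistic loss. A consistent algorithm must move off to infinity, and rare samples then penalize the direction it chose.

## 5 Convergence When the Minimum Is Attained

Our methods run in rounds $n=1,2,\dots$, and $\widehat x_T$ is the result of the last completed round. In round $n$, set

$$\varepsilon:=2^{-n},\qquad \varepsilon_n:=15\sqrt d\,n\,2^{-n},\qquad \mathcal G_n:=n^{-1}\mathbb Z^d\cap[-n,n]^d .$$

Every estimate is a median of means, sized as if $\mathbb E_\xi\|\nabla f(x;\xi)\|^2\le n$. A round generates candidates by one of the two routines below and then selects among them.

**Selection.** Estimate the gradient at each candidate to accuracy $\varepsilon_n$. Accept the candidate if the estimate has norm at most $2\varepsilon_n$. Return the accepted candidate *nearest to $x^0$*, or $x^0$ if none is accepted.

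**Normalized descent.** Start a run at each point of $\mathcal G_n$. At the current point $x$, compute a gradient estimate $g$ of accuracy $\varepsilon/4$. Stop if $\|g\|\le\varepsilon$. Otherwise move to

$$x-\frac{\varepsilon}{2n}\,\frac{g}{\|g\|}.$$

Allow at most $4n/\varepsilon^2$ moves. The last point of each run is a candidate.

**Trapping.** A run starts from a box $Q_0$ and a point $z_0\in Q_0$. Let $r_j:=2^{-j}$ and

$$\Phi_j(y):=f(y)+\sum_{i=0}^{j}\frac{\varepsilon}{r_i}\|y-z_i\|^2 .$$

For $j=0,\dots,n-1$, do the following.

1. Let $\Sigma_j$ be the set of points of $Q_j$ with some coordinate in $r_{j+1}\mathbb Z$.
2. Find $z_{j+1}$ minimizing $\Phi_j$ over $\Sigma_j\cup\{z_j\}$ up to error $\varepsilon r_{j+1}/2$, using Lemma 3.
3. Choose a cube $C_j$ of the lattice $r_{j+1}\mathbb Z^d$ with $z_{j+1}\in C_j\subseteq Q_j$. Set $Q_{j+1}:=Q_j\cap3C_j$.

The run produces the candidate $z_n$. For each unit lattice cube $C\subseteq[-n,n]^d$, start a run from $(C,z)$ for every $z\in\mathcal G_n\cap C$. Start one more from $(3C,z_C)$, where $z_C$ minimizes $f$ over $\partial C$ up to error $\varepsilon/2$, again by Lemma 3.

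**Theorem 2 (Rates under $\mathsf{LBV}$).** *Suppose $\nabla f$ is locally Lipschitz and Assumption $\mathsf{LBV}$ holds. There is a constant $c_d$, depending only on $d$, such that almost surely the following bounds hold for all large $T$.*

*(i) **Bounded set of minimizers.** If $X^\star$ is nonempty and bounded, normalized descent with selection satisfies*

$$\|\nabla f(\widehat x_T)\|\le T^{-1/4}(\log T)^{c_d}.$$

*(ii) **Attained minimum.** If $X^\star$ is nonempty, trapping with selection satisfies*

$$\|\nabla f(\widehat x_T)\|\le T^{-\rho_d}(\log T)^{c_d}.$$

**Discussion on Theorem 2.** The proof is in Appendix B.

- *No problem parameter is needed.* Local Lipschitz continuity covers all $C^2$ objectives and all $C^1$ members of the generalized smooth classes $\mathcal L^*_{\rm sym}(\alpha)$ used in [1].
- *Why the nearest candidate?* Distant estimates may be wrong in every round. On any fixed ball, they are eventually all correct. Once that ball contains a good candidate, the distant errors no longer matter.
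- *Scope.* Part (i) is close in spirit to expanding truncations [12, 13] and serves as the baseline for part (ii). Both parts concern asymptotic oracle complexity. The grids make the constants grow rapidly with $d$.

## 6 The Price of Consistency

The exponent in Theorem 2(ii) deteriorates with $d$. One might hope to keep the usual rate when the noise is benign and lose it only when the noise grows quickly. The next result excludes this.

**Theorem 3 (Consistency forces a curse of dimensionality).** *Let $d\ge2$ and $\rho>2/(d+1)$. Suppose an algorithm has exponent $\rho$ on every smooth instance with $X^\star\neq\emptyset$ and uniformly bounded sample gradients. Then there are a smooth instance with $X^\star\ne\emptyset$, whose sample gradients are bounded on bounded sets, and budgets $T_k\to\infty$ such that*

$$\mathbb P\big(\|\nabla f(\widehat x_{T_k})\|\ge1\big)\to1 .$$

**Corollary 3.1 (Optimal exponent).** *For every $d\ge1$, the supremum of the exponents that one algorithm can have on all smooth $\mathsf{LBV}$ instances with $X^\star\ne\emptyset$ is $\rho_d$.*

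**Discussion on Theorem 3.** The proofs are in Appendix C.

- *No safeguard preserves the known rates.* For $d\ge12$, every method with the $T^{-1/6}$ guarantee of [1] fails to converge on some smooth $\mathsf{LBV}$ instance with a minimizer. For the $T^{-1/4}$ guarantee, the same holds from $d=8$. This applies whatever clipping, restarts or noise tests the method uses.
- *Knowing the other parameters does not help.* Every instance in the proof has initial gap at most $1$, a minimizer within distance $\sqrt d$ of $x^0$, and a smoothness constant depending only on $d$.
- *Origin of the exponent.* A smooth well of depth $\varepsilon$ can have width $\sqrt\varepsilon$. It has $\varepsilon^{-(d-1)/2}$ possible positions in $\mathbb R^{d-1}$, and testing one position takes $\varepsilon^{-1}$ samples. The product is $\varepsilon^{-(d+1)/2}$.

## 7 Unbiased Oracles without a Variance Bound

Finally, we remove Assumption $\mathsf{LBV}$ as well.

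**Theorem 4 (Unbiasedness only).**

*(i) For every $L$, there is an algorithm with $\|\nabla f(\widehat x_T)\|\to0$ almost surely on every $L$-smooth instance for which $X^\star$ is nonempty and bounded.*

*(ii) Let $d\ge2$. For a numerical constant $L$, no algorithm is consistent on all $L$-smooth instances with $X^\star\ne\emptyset$ and $\sup_x\mathbb E_\xi\|\nabla f(x;\xi)\|\le8$.*

**Discussion on Theorem 4.** The proof is in Appendix D. Part (i) is an existence result and gives no rate. Part (ii) shows that the second moment in Theorem 2(ii) cannot be replaced by a first moment, even a uniformly bounded one.

## 8 Conclusion

A variance growth condition lets an algorithm trust what it observes far from its starting point. Without one, a bounded set of minimizers still permits the classical rate, an attained minimum permits exactly the exponent $\rho_d$, and a finite infimum does not even permit consistency.

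We have not optimized the logarithmic factors, and we do not claim that the exponent $1/4$ in Theorem 2(i) is optimal in each fixed dimension. It would be useful to know which geometric conditions on an unbounded set of minimizers restore dimension-free rates.

## Appendix A: Proofs for Viable Growth Conditions

### A.1 Hiding changes in rare samples

The constructions for Theorems 1, 3 and 4(ii) share one device. Let $f_0,f_1,\dots$ be $C^1$ functions, possibly depending on a common random variable $\omega$. Let $T_1<T_2<\cdots$ be positive integers, and put $p_k:=2^{-k}/T_k$. Draw $b_k\sim\mathrm{Bernoulli}(p_k)$, independently of each other and of $\omega$. Define sample functions

$$F_k:=f_0+\sum_{i=1}^{k}\frac{b_i}{p_i}\,(f_i-f_{i-1}),\qquad k=0,1,\dots,\infty. \tag{2}$$

The sum defining $F_\infty$ has finitely many nonzero terms almost surely. For finite $k$, the functions $F_k$ and $f_k$ have the same mean.

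**Lemma 1 (Hiding).** *For any algorithm, the laws of $\widehat x_{T_k}$ on $F_{k-1}$ and on $F_\infty$ differ by at most $2^{1-k}$ in total variation.*

*Proof.* Couple the two runs using the same internal randomness and the same $T_k$ samples. They agree unless some sample has $b_i=1$ for an $i\ge k$. This has probability at most $T_k\sum_{i\ge k}p_i\le2^{1-k}$. ∎

The instance $F_{k-1}$ involves neither $T_k$ nor $f_k$. We may therefore choose both after examining how the algorithm behaves on $F_{k-1}$.

### A.2 Proof of Theorem 1(i)

We work in the plane. For $d>2$, apply the construction to the first two coordinates.

**Step 1: the stages.** Fix positive integers $n_1<n_2<\cdots$. Put

$$f_0(x):=\log(1+e^{-x_1}),\qquad K_0:=\{x:|x_2|\le x_1\}.$$

We will choose closed convex cones $K_0\supseteq K_1\supseteq\cdots$ with nonempty interiors, and set

$$f_k:=f_{k-1}+h_k,\qquad h_k(x):=2^{-k-1}\big(\operatorname{dist}(x,K_k)-n_k\big)_+^2 .$$

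The function $h_k$ is a multiple of the squared distance to the $n_k$-neighborhood of $K_k$. It is therefore convex, $2^{-k}$-smooth, and nonincreasing along every direction in $K_k$. It vanishes for $\|x\|\le n_k$, and $\|\nabla h_k(x)\|\le2^{-k}\|x\|$.

Suppose $F_{k-1}$ has been built. It is a smooth convex $\mathsf{BG}$-0 instance. For any nonzero $v\in K_{k-1}$,

$$\langle\nabla f_{k-1},v\rangle\le\langle\nabla f_0,v\rangle<0 .$$

Thus $\|\nabla f_{k-1}\|$ is bounded away from zero on each disk. Consistency gives $\|\widehat x_T\|\to\infty$ in probability on $F_{k-1}$.

Take $2^k$ closed convex subcones of $K_{k-1}$ with nonempty interiors, pairwise meeting only at $0$. There is $\delta>0$ such that each $x\ne0$ is within distance $\delta\|x\|$ of at most one of them. Choose $R>0$ such that

$$2^{-k-1}(\delta r-n_k)_+^2\ge1+kr\qquad\text{for all }r\ge R .$$

Then choose $T_k>T_{k-1}$, with $T_0:=0$, such that $\mathbb P(\|\widehat x_{T_k}\|<R)\le2^{-k}$.

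By the pigeonhole principle, one of the subcones lies within distance $\delta\|\widehat x_{T_k}\|$ of a nonzero output with probability at most $2^{-k}$. Call it $K_k$. On $F_{k-1}$ we then have

$$\mathbb P\big(h_k(\widehat x_{T_k})\ge1+k\|\widehat x_{T_k}\|\big)\ge1-2^{1-k}. \tag{3}$$

**Step 2: the limit instance.** Since $n_k\to\infty$, the sum in (2) is locally finite. Hence $F_\infty$ is an instance with convex nonnegative samples and $2$-smooth mean $f=f_0+\sum_kh_k$.

We have $f\ge h_k$ and $f(0)\le1$. Convexity therefore gives

$$\|\nabla f(x)\|\,\|x\|\ge f(x)-f(0)\ge h_k(x)-1 .$$

By (3) and Lemma 1, $\|\nabla f(\widehat x_{T_k})\|\ge k$ on $F_\infty$ with probability at least $1-2^{2-k}$.

**Step 3: the variance.** Fix the choices in Step 1 once for each finite sequence $n_1<\dots<n_k$. Then $p_k$ is a function of this sequence. Define

$$S^\star(r):=\max\big\{p_k(n_1,\dots,n_k)^{-1/2}:\ k\ge1,\ n_1<\dots<n_k\le r+1\big\}.$$

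The maximum is over a finite nonempty set, so $S^\star$ is a profile.

If $S$ is not $\mathcal O(S^\star)$, then $S(r)\ge S^\star(r)$ for arbitrarily large $r$. Choose $n_1<n_2<\cdots$ among the ceilings of such $r$. Then $S(n_k)^2\ge1/p_k$ for every $k$, and

$$\sigma^2(x)\le\sum_k\frac{\|\nabla h_k(x)\|^2}{p_k}\le\|x\|^2\sum_{k:\,n_k<\|x\|}4^{-k}S(n_k)^2\le\|x\|^2S(\|x\|)^2 .$$

So $F_\infty$ obeys $S$. Taking $S(r)=(1+r)S^\star(r)$ proves the final assertion. ∎

### A.3 Proof of Theorem 1(ii)

Every $\mathsf{BG}$-0 instance obeys every profile, so necessity follows from part (i).

For sufficiency, we use the master bound of [1, Appendix B.2] with $B=L_1=0$. Let $f$ be $L$-smooth with $\Delta=f(0)-f^{\inf}$, and let the variance be at most $\bar\sigma^2$ at all queried points. Then $T$ steps of $\mathsf{NSGDM}$ with stepsize $\gamma$ and momentum parameter $\eta$ give

$$\mathbb E\|\nabla f(\widehat x_T)\|\le\frac{2\Delta}{\gamma T}+\frac{4\bar\sigma}{\eta T}+\frac{16L\gamma}{\eta}+2L\gamma+4\sqrt\eta\,\bar\sigma .$$

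Let $R_T\to\infty$ so slowly that $(1+R_T)S^\star(R_T)\le T^{1/8}$ for large $T$. Take $\gamma=R_T/T$ and $\eta=T^{-1/2}$. All queries lie within distance $R_T$ of the origin. Hence $\bar\sigma=\mathcal O(T^{1/8})$ on any instance obeying a member of $\mathcal S$, and every term tends to zero. ∎

## Appendix B: Proofs for the Upper Bounds

In this appendix, $\widetilde{\mathcal O}$ hides factors $Cn^C$ with $C$ depending only on $d$.

### B.1 Estimation and selection

To estimate a mean in $\mathbb R^m$ to accuracy $\tau$ under a presumed second-moment bound $s^2$, we take the coordinatewise median of $n^2$ averages. Each average uses $\lceil4ms^2/\tau^2\rceil$ fresh samples. If the presumed bound is correct, Chebyshev's and Hoeffding's inequalities show that the error exceeds $\tau$ with probability at most $me^{-n^2/8}$.

Fix a closed ball $\mathbb B$ centered at $0$. It may depend on the instance. For all large $n$:

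- the gradient $\nabla f$ is $n$-Lipschitz on $\mathbb B$;
- $\mathbb E_\xi\|\nabla f(x;\xi)\|^2\le n$ on $\mathbb B$.

Every estimate we use is attached to a point or a segment chosen before its samples are drawn. Call the estimate *local* if this point or segment lies in $\mathbb B$. Round $n$ makes at most $2^{\mathcal O(n)}$ estimates. By a union bound and the Borel–Cantelli lemma, almost surely all local estimates are accurate in all sufficiently late rounds.

Call a round $n\ge2$ *reliable* if both bounds above hold and all its local estimates are accurate.

**Lemma 2 (Selection).** *Suppose a reliable round has a candidate in $\mathbb B$ with gradient norm at most $\varepsilon_n$. Then the returned point has gradient norm at most $3\varepsilon_n$.*

*Proof.* That candidate is accepted. The returned point has no larger norm, so it also lies in $\mathbb B$. Its gradient estimate is thus accurate, and has norm at most $2\varepsilon_n$. ∎

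Suppose round $n$ always costs $\widetilde{\mathcal O}(2^{n/\rho})$ calls. Then $T$ calls complete at least $\rho\log_2T-\mathcal O(\log\log T)$ rounds. If Lemma 2 applies in all late rounds, the error is eventually at most $T^{-\rho}(\log T)^{c_d}$. It remains to bound the costs and to exhibit a good candidate.

### B.2 Proof of Theorem 2(i)

There are $\widetilde{\mathcal O}(1)$ runs. Each makes $\widetilde{\mathcal O}(\varepsilon^{-2})$ estimates of cost $\widetilde{\mathcal O}(\varepsilon^{-2})$. A round, including selection, therefore costs $\widetilde{\mathcal O}(2^{4n})$.

Choose $R$ with $X^\star\subset\{\|x\|<R\}$, and let $\mathbb B$ have radius $R+1$. By compactness,

$$\delta:=\min_{R\le\|x\|\le R+1}f(x)-f^{\inf}>0 .$$

For large $n$, some $z\in\mathcal G_n$ satisfies $\|z\|<R$ and $f(z)-f^{\inf}<\min\{\delta,1\}$.

Consider the run from $z$ in a reliable round, and put $\gamma=\varepsilon/(2n)$. A move from a point of norm less than $R$ stays in $\mathbb B$. It decreases $f$ by at least

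$$\gamma\Big(\|g\|-\frac\varepsilon4\Big)-\frac{n\gamma^2}{2}\ge\frac{\varepsilon^2}{4n}.$$

By induction, the run never enters the shell $R\le\|x\|\le R+1$. It also cannot make $4n/\varepsilon^2$ moves, since that would decrease $f$ by at least $1$. So it stops in $\mathbb B$ at a point with gradient norm at most $5\varepsilon/4\le\varepsilon_n$. ∎

### B.3 Minimizing over lattice faces

**Lemma 3 (Face search).** *Let $0<r\le1$, and let $Q$ be a box with corners in $r\mathbb Z^d$ and sides at most $6r$. Let $\Sigma$ be the set of points of $Q$ with some coordinate in $r\mathbb Z$. Let $z\in Q$, and let $P$ be a known quadratic with $\|\nabla^2P\|\le2$.*

*There is a procedure that makes $\widetilde{\mathcal O}(\varepsilon^{-1/\rho_d})$ calls and returns a point of $\Sigma\cup\{z\}$. If $Q\subseteq\mathbb B$ and the round is reliable, this point minimizes $f+P$ over $\Sigma\cup\{z\}$ up to error $\varepsilon r/2$.*

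*Proof.* **Step 1: a tree of grid points.** The set $\Sigma$ is a union of at most $7d\cdot6^{d-1}$ faces, each a $(d-1)$-dimensional cube of side $r$. Let $\ell$ be the least integer with $4^\ell\ge4nd/\varepsilon$. Then $\ell=\mathcal O(n)$ and $2^\ell=\widetilde{\mathcal O}(\varepsilon^{-1/2})$.

On each face, form the grids of spacing $r2^{-l}$ for $l=0,\dots,\ell$. The parent of a point of level $l\ge1$ is a nearest point of level $l-1$. The parent of a point of level $0$ is $z$. A point $p$ of level $l$ and its parent $p'$ satisfy $\|p-p'\|\le6\sqrt d\,r2^{-l}$.

**Step 2: estimating values.** For $U$ uniform on the segment $[p',p]$, the variable $\langle\nabla f(U;\xi),p-p'\rangle$ has mean $f(p)-f(p')$. Its presumed second moment is at most $36dn\,r^24^{-l}$. Estimate each such mean to accuracy $\varepsilon r/(8(\ell+1))$. The total cost is

$$\widetilde{\mathcal O}\Big(\sum_{l=0}^{\ell}2^{l(d-1)}\big(1+4^{-l}\varepsilon^{-2}\big)\Big)=\widetilde{\mathcal O}\big(\varepsilon^{-2}+\varepsilon^{-(d+1)/2}\big)=\widetilde{\mathcal O}(\varepsilon^{-1/\rho_d}).$$

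Summing along the tree gives an estimate of $f(p)-f(z)$ for each point $p$ of level $\ell$. Among these points and $z$, return one with the smallest estimated value of $f+P$.

**Step 3: accuracy.** Assume that $Q\subseteq\mathbb B$ and the round is reliable. Each summed estimate has error at most $\varepsilon r/8$. The returned point is thus within $\varepsilon r/4$ of the best point compared.

Any $y\in\Sigma$ is the mean of a random vertex $Y$ of a level-$\ell$ cell containing it, and $\|Y-y\|^2\le dr^24^{-\ell}$. The gradient of $f+P$ is $2n$-Lipschitz on $Q$, so

$$\mathbb E(f+P)(Y)\le(f+P)(y)+nd\,r^24^{-\ell}\le(f+P)(y)+\varepsilon r/4 .$$

Adding the two errors proves the claim. ∎

### B.4 Proof of Theorem 2(ii)

**Step 1: cost.** By induction, $Q_j$ has corners in $r_j\mathbb Z^d$, has sides at most $3r_j=6r_{j+1}$, and contains $z_j$. For $j<n$, the penalty in $\Phi_j$ has Hessian norm $2\varepsilon\sum_{i\le j}2^i\le2$. Lemma 3 therefore applies at each step.

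It also produces $z_C$, on taking $Q=C$, $r=1$, $P=0$ and a vertex of $C$ as $z$. There are $\widetilde{\mathcal O}(1)$ applications of the lemma, so a round costs $\widetilde{\mathcal O}(2^{n/\rho_d})$.

**Step 2: one run starts in a trap.** Fix a unit lattice cube $C$ that contains a global minimizer, and take $\mathbb B\supseteq3C$. Consider the property

$$\Phi_j(y)\ge\Phi_j(z_j)+\frac{\varepsilon r_j}{2}\qquad\text{for all }y\in\partial Q_j. \tag{4}$$

In every late reliable round, some run from $C$ or $3C$ satisfies (4) at $j=0$. There are two cases.

- If $\partial C$ contains no minimizer, then $\min_{\partial C}f>f^{\inf}$. For large $n$, take $Q_0=C$ and a point $z_0\in\mathcal G_n\cap C$ nearest to the minimizer.
- If $\partial C$ contains a minimizer, then $f(z_C)\le f^{\inf}+\varepsilon/2$. Take $Q_0=3C$ and $z_0=z_C$. Every $y\in\partial Q_0$ has $\|y-z_0\|\ge1$, so $\Phi_0(y)\ge f^{\inf}+\varepsilon$.

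**Step 3: the trap persists.** Assume (4) at index $j$. We have $\Phi_{j+1}(z_{j+1})=\Phi_j(z_{j+1})$. A point $y\in\partial Q_{j+1}$ lies on $\partial Q_j$ or on $\partial(3C_j)$.

In the first case, near-optimality of $z_{j+1}$ relative to $z_j$ gives

$$\Phi_{j+1}(y)\ge\Phi_j(z_j)+\varepsilon r_{j+1}\ge\Phi_j(z_{j+1})+\frac{\varepsilon r_{j+1}}2 .$$

In the second case, $y\in\Sigma_j$ and $\|y-z_{j+1}\|\ge r_{j+1}$. Hence

$$\Phi_{j+1}(y)\ge\Phi_j(y)+\varepsilon r_{j+1}\ge\Phi_j(z_{j+1})+\frac{\varepsilon r_{j+1}}2 .$$

So (4) holds at index $j+1$.

**Step 4: stationarity.** By (4), $\Phi_n$ attains its minimum over $Q_n$ at an interior point $\bar z$. Both $\bar z$ and $z_i$ lie in $Q_i$, whose diameter is at most $3\sqrt d\,r_i$. Therefore

$$\|\nabla f(\bar z)\|\le\sum_{i=0}^n\frac{2\varepsilon}{r_i}\|\bar z-z_i\|\le6\sqrt d\,(n+1)\varepsilon .$$

Since $\|z_n-\bar z\|\le3\sqrt d\,\varepsilon$, we obtain $\|\nabla f(z_n)\|\le(9n+6)\sqrt d\,\varepsilon\le\varepsilon_n$. The candidate $z_n$ lies in $\mathbb B$, so Lemma 2 applies. ∎

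## Appendix C: Proofs for the Price of Consistency

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $D_0:=[-\tfrac12,\tfrac12]^{d-1}$.

### C.1 Nested wells

Put $w_0:=1$ and $w_j:=4^{-j!}$ for $j\ge1$. The *core* of a cube is the concentric cube with half the side length. The only cube of level $0$ is $D_0$. The cubes of level $j$ are obtained by splitting the core of every cube of level $j-1$ into

$$M_j:=\big(w_{j-1}/(2w_j)\big)^{d-1}$$

children of side $w_j$.

Fix a $C^2$ function $\varphi$ with values in $[0,1]$ that equals $1$ on the core of $D_0$ and is supported in the interior of $D_0$. Let $\varphi_D$ be its copy translated and dilated to the cube $D$.

Draw a random branch $\theta=(D_1,D_2,\dots)$, with $D_j$ uniform among the children of $D_{j-1}$. Put $\lambda_j:=2^{-j}/w_j\ge2$. Given $\theta$, a sample $\omega$ consists of independent coefficients $A_D\in\{\pm\lambda_j\}$, one for each cube $D$ of each level $j\ge1$. Their means are $\mathbb EA_D=\mathbf 1\{D=D_j\}$. Define

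$$V(y;\omega):=\sum_{j\ge1}w_j^2\Big(1-\sum_{D\text{ of level }j}A_D\,\varphi_D(y)\Big),\qquad V_\theta(y):=\sum_{j\ge1}w_j^2\big(1-\varphi_{D_j}(y)\big).$$

**Lemma 4 (Global minimization is hard).**

*(a) The function $V(\cdot;\omega)$ is $C^1$ and is unbiased for $V_\theta$ and $\nabla V_\theta$. Its values, its gradient, and the smoothness constant of $V_\theta$ are bounded in terms of $d$ alone. Moreover, $0\le V_\theta\le1$, the function $V_\theta$ vanishes at a point of $D_0$, and $\nabla V_\theta=0$ outside $D_0$.*

*(b) Let $0<\beta<d+1$. For any procedures that make at most $2w_j^{-\beta}$ calls and return $\widehat y_j$,*

$$\mathbb P\big(V_\theta(\widehat y_j)<w_j^2\big)\to0\qquad(j\to\infty),$$

*where the probability includes the draw of $\theta$.*

*Proof.* (a) At each point, at most one bump of each level is active. Level $j$ contributes at most $2^{-j}\sup\|\nabla\varphi\|$ to the sample gradient. Both the series and its termwise gradient thus converge uniformly. This gives differentiability, boundedness and unbiasedness.

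The support of $\varphi_{D_i}$ lies in the interior of the core of $D_j$ for every $j<i$. So at each point at most one term of $V_\theta$ has a nonzero Hessian. All partial sums, and hence $V_\theta$, are $\sup\|\nabla^2\varphi\|$-smooth. Every term of $V_\theta$ vanishes at the point $\bigcap_jD_j$. The remaining claims are immediate.

(b) If $V_\theta(\widehat y_j)<w_j^2$, then $\widehat y_j\in\operatorname{int}D_j$. Condition on $D_1,\dots,D_{j-1}$. Strengthen the oracle so that a call at $y$ reveals $A_D$ for every cube with $y\in\operatorname{int}D$. These coefficients determine the original reply.

Let $P_\theta$ be the law of the interaction. Let $P_0$ be its law when all coefficients of levels $i\ge j$ have mean zero. The law $P_0$ does not depend on $D_j,D_{j+1},\dots$.

A newly revealed coefficient of the cube $D_i$, $i\ge j$, contributes relative entropy $-\tfrac12\log(1-\lambda_i^{-2})\le\lambda_i^{-2}$. Other coefficients and repeated observations contribute nothing. Let $N:=2w_j^{-\beta}$, and let $N_D$ count the calls in $\operatorname{int}D$. The chain rule gives

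$$\mathrm{KL}(P_0\|P_\theta)\le\lambda_j^{-2}\,\mathbb E_{P_0}N_{D_j}+N\sum_{i>j}\lambda_i^{-2}.$$

The $M_j$ possible cubes $D_j$ have disjoint interiors. Averaging over $\theta$ and applying Pinsker's and Jensen's inequalities yields

$$\mathbb P(\widehat y_j\in\operatorname{int}D_j)\le\frac1{M_j}+\bigg[\frac N2\Big(\frac{1}{\lambda_j^2M_j}+\sum_{i>j}\lambda_i^{-2}\Big)\bigg]^{1/2}.$$

Since $w_{j-1}=w_j^{1/j}$ for $j\ge2$, we have $1/(\lambda_j^2M_j)=w_j^{\,d+1-o(1)}$. Since $\lambda_i^{-2}\le w_i$, the last sum is at most $2w_{j+1}=2w_j^{\,j+1}$. The bound tends to zero because $\beta<d+1$. ∎

### C.2 Moving a valley

Let $W$ be the Moreau envelope, with parameter $1$, of $\operatorname{dist}(\cdot,D_0)$. It is nonnegative and $1$-smooth, vanishes on $D_0$, and satisfies $\|\nabla W(y)\|=\min\{1,\operatorname{dist}(y,D_0)\}$.

A *shift* is a $C^2$ function $s:\mathbb R\to[0,4]$ with $|s'|,|s''|\le1$. For a function $u(t,y)$, write

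$$u^s(t,y):=u(t,y'),\qquad y':=y-s(t)e_1 .$$

If $\nabla u$ is bounded and Lipschitz, then so is $\nabla u^s$, uniformly over shifts.

Suppose $u(t,y)=v(t,y)+W(y)$, where $\nabla_yv=0$ for $y\notin D_0$. Differentiating $u^s$ along $(1,s'(t)e_1)$, and then in $y$, gives

$$\|\nabla u^s(t,y)\|\ge\frac{|\partial_tv(t,y')|}{\sqrt2},\qquad\|\nabla u^s(t,y)\|\ge\min\{1,\operatorname{dist}(y',D_0)\}. \tag{5}$$

We build shifts inductively from $s_0:=0$ and $m_0:=1$, with $s_k(t)=0$ for $|t|\ge m_k$.

**The shifting step.** Suppose a random point $(\widehat t,\widehat y)$ satisfies

$$\mathbb P\big(|\widehat t|\ge m_{k-1}+10,\ \operatorname{dist}(\widehat y,D_0)\le1\big)>1-2^{-k}. \tag{6}$$

Choose $m_k\ge m_{k-1}+20$ so large that, with probability at least $1-2^{-k}$, the point lies in

$$E_k:=\{(t,y):\ m_{k-1}+10\le|t|\le m_k-10,\ \operatorname{dist}(y,D_0)\le1\}.$$

Let $s_k$ agree with $s_{k-1}$ outside the band $m_{k-1}<|t|<m_k$, and let it equal $4$ for $m_{k-1}+10\le|t|\le m_k-10$. Transitions of length $10$ are compatible with the derivative bounds.

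The limit $s_\infty$ of this construction is a shift with $s_\infty(0)=0$. On $E_k$, the first coordinate of $y-4e_1$ is at most $-5/2$. By (5), every $u$ of the above form satisfies

$$\|\nabla u^{s_\infty}\|\ge1\quad\text{on }E_k. \tag{7}$$

### C.3 Proof of Theorem 3

Put $a(t):=1/(1+e^t)$ and

$$u(t,y;\omega):=a(t)V(y;\omega)+W(y),\qquad u_\theta(t,y):=a(t)V_\theta(y)+W(y).$$

For every shift $s$, the function $u_\theta^s$ is nonnegative and attains the value $0$. Its smoothness constant depends only on $d$. We apply (2) with $f_k:=u^{s_k}(\cdot;\omega)$. The branch $\theta$ stays random until the last step, and $s_k,T_k$ will not depend on it.

Choose $\beta$ with $2/\rho<\beta<d+1$, and put $\tau_j:=\lfloor w_j^{-\beta}\rfloor$. Then $w_j^2\tau_j^{\rho}\to\infty$.

**Step 1: the output has a small gradient.** Suppose $F_{k-1}$ has been built. For every $\theta$, it is a smooth instance with a minimizer and uniformly bounded sample gradients. By the hypothesis and dominated convergence in $\theta$, its output $\widehat x_{\tau_j}=(\widehat t,\widehat y)$ satisfies

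$$\|\nabla u_\theta^{s_{k-1}}(\widehat t,\widehat y)\|\le\tau_j^{-\rho} \tag{8}$$

with probability tending to $1$ as $j\to\infty$.

**Step 2: the output is far away.** The bands on which the shifts change are disjoint. A call to $F_{k-1}$ at $(t,y)$ can therefore be simulated by two calls to $V(\cdot;\omega)$, at $y$ and at $y-s_{k-1}(t)e_1$. The simulator draws the variables $b_i$ itself. By Lemma 4(b),

$$V_\theta\big(\widehat y-s_{k-1}(\widehat t)e_1\big)\ge w_j^2$$

with probability tending to $1$. Together with (5) and (8), this gives

$$|a'(\widehat t)|\le\frac{\sqrt2}{w_j^2\tau_j^\rho}.$$

The right side tends to zero, while $|a'|$ is bounded away from zero on bounded intervals. Hence $|\widehat t|\to\infty$ in probability.

Once $|\widehat t|\ge m_{k-1}$, the shift vanishes at $\widehat t$. Then (5) and (8) give $\operatorname{dist}(\widehat y,D_0)\le1$ for large $j$. So (6) holds for some $T_k:=\tau_j>T_{k-1}$. We perform the shifting step to obtain $s_k$.

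**Step 3: the limit instance.** Since $m_k\to\infty$, the sum in (2) is locally finite. Thus $F_\infty$ is an instance with mean $u_\theta^{s_\infty}$, and its sample gradients are bounded on bounded sets. By Lemma 1 and (7),

$$\mathbb E_\theta\,\mathbb P\big(\|\nabla u_\theta^{s_\infty}(\widehat x_{T_k})\|<1\ \big|\ \theta\big)\le2^{-k}+2^{1-k}.$$

These bounds are summable. For almost every $\theta$, the conditional probabilities are therefore summable and tend to zero. Fixing one such $\theta$ proves the theorem. ∎

### C.4 Proof of Corollary 3.1

Theorem 2(ii) gives every exponent below $\rho_d$. For $d\ge2$, an exponent above $2/(d+1)$ on the whole class would contradict Theorem 3. It remains to exclude $\rho>1/2$.

Take $f(x;\xi)=\tfrac12(x_1-\xi)^2$ with $\xi\sim\mathcal N(\mu,1)$, and draw $\mu\sim\mathcal N(0,1)$. The gradient norm is $|x_1-\mu|$. Given $T$ samples, $\mu$ is Gaussian with variance $1/(T+1)$. Hence the probability that $\|\nabla f(\widehat x_T)\|\le T^{-\rho}$, averaged over $\mu$, is at most $T^{-\rho}\sqrt{T+1}\to0$. By dominated convergence, this probability cannot tend to $1$ for every $\mu$. ∎

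## Appendix D: Proofs for Unbiased Oracles

### D.1 Proof of Theorem 4(i)

The $L$-smooth functions that vanish at $0$ form a separable metrizable space under locally uniform convergence of gradients. Fix a dense sequence $h_1,h_2,\dots$ in this space, and a dense sequence $q_1,q_2,\dots$ in $\mathbb R^d$.

In round $n$, draw one more gradient sample at each of $q_1,\dots,q_n$. Let $g_{n,i}$ be the running mean at $q_i$, and define

$$J_n(h):=\sum_{i=1}^n2^{-i}\min\big\{1,\|\nabla h(q_i)-g_{n,i}\|\big\}.$$

Let $\widehat h_n$ be the first $h_l$ with $J_n(h_l)\le\inf_mJ_n(h_m)+1/n$. Return a stationary point of $\widehat h_n$ of least norm, or $0$ if it has none.

By the strong law of large numbers, almost surely $g_{n,i}\to\nabla f(q_i)$ for every $i$. Hence $J_n(f-f(0))\to0$, and density gives $J_n(\widehat h_n)\to0$. It follows that $\nabla\widehat h_n(q_i)\to\nabla f(q_i)$ for every $i$. All these gradients are $L$-Lipschitz, so $\nabla\widehat h_n\to\nabla f$ and $\widehat h_n\to f-f(0)$ locally uniformly.

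Take a closed ball centered at $0$ whose interior contains $X^\star$. The minimum of $f$ on its boundary exceeds $f^{\inf}$. For large $n$, the minimum of $\widehat h_n$ over the ball is therefore attained in the interior, so the returned point lies in the ball. The gradient of $\widehat h_n$ vanishes at the returned point, and uniform convergence on the ball finishes the proof. ∎

### D.2 Proof of Theorem 4(ii)

We use the notation of Appendix C.2. Put $c(r):=r^2/(1+r^2)$, and apply (2) to the deterministic functions

$$f_k(t,y):=2^{-k}c(t-m_k-11)+W\big(y-s_k(t)e_1\big).$$

These functions share a numerical smoothness constant $L$, and each attains its minimum value $0$.

We have $|c'|\le1$, and at any point the $W$-term changes for at most one $k$. Hence, for all $k\le\infty$,

$$\mathbb E\|\nabla F_k(x)\|\le\|\nabla f_0(x)\|+\sum_{i=1}^{k}\|\nabla f_i(x)-\nabla f_{i-1}(x)\|\le2+3+2\sqrt2<8 .$$

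Suppose an algorithm is consistent on the stated class, and $F_{k-1}$ has been built. By (5), $\|\nabla f_{k-1}\|$ is bounded away from zero on the slab $|t|\le m_{k-1}+10$. Outside this slab, it is at least $1$ whenever $\operatorname{dist}(y,D_0)>1$. Consistency on $F_{k-1}$ therefore gives (6) for some $T_k>T_{k-1}$, and we perform the shifting step.

The series of values and of gradients converge absolutely in mean at every point. Thus $F_\infty$ is an instance with the $L$-smooth mean

$$f(t,y)=W\big(y-s_\infty(t)e_1\big).$$

The starting point $x^0$ is a global minimizer of $f$, so this instance belongs to the class. Yet Lemma 1 and (7) give

$$\mathbb P\big(\|\nabla f(\widehat x_{T_k})\|\ge1\big)\ge1-3\cdot2^{-k},$$

which contradicts consistency. ∎
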